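# Full Spark Fourier Sampling with One Missing Row: A Short Proof via Newton's Identities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the matrix formed by the rows $\{0,1,\dots,K\}\setminus\{n\}$ of the $N\times N$ Discrete Fourier Transform (DFT) matrix, where $1\le n<K<N$. Achanta et al. showed that it has full spark if $\binom Kn$ is not a nonnegative integer combination of the prime factors of $N$. Their proof rests on the Lam–Leung theorem on vanishing sums of roots of unity, which in turn rests on a structure theory of minimal vanishing sums. We give a self-contained proof, for every $N$, in which that theory is replaced by one short induction on Newton's identities. For $N$ a product of two distinct primes, we also correct one further statement of Achanta et al. and disprove another.**

***Index Terms*—Full spark, DFT matrix, vanishing sums, Newton's identities, Lam–Leung theorem.**

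## I. Introduction

This paper simplifies the proof of an arithmetic condition, due to Achanta et al. [1], for sparse recovery from Fourier samples. Suppose a signal $x\in\mathbb C^N$ is observed through
$$y=Ax,\qquad A\in\mathbb C^{K\times N},\quad K<N.$$
The *spark* of $A$ is the size of a smallest linearly dependent set of its columns. The observations distinguish all $k$-sparse signals exactly when the spark exceeds $2k$ [2]. The best possible value is $K+1$, and a matrix attaining it has *full spark*. Equivalently, all of its $K\times K$ submatrices are nonsingular.

In Fourier sampling, $A$ consists of rows of the DFT matrix. Consecutive rows give full spark, but deleting an interior row can destroy it. The main result of [1], stated there as Theorems 3.2 and 3.3, concerns the rows $\{0,\dots,K\}\setminus\{n\}$ with $1\le n<K<N$. It characterizes the loss of full spark by the vanishing of a sum of $\binom Kn$ roots of unity. It then concludes that full spark holds unless $\binom Kn$ is a nonnegative integer combination of the primes dividing $N$.

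The characterization is elementary. The difficulty lies in the second step, for which [1] quotes the main theorem of Lam and Leung [3]. Our contribution is a proof of that step in a few lines. Given $N$-th roots of unity $s_1,\dots,s_L$ with sum zero, we show that *every* exponent occurring in $\prod_i(1-s_it)$ is a nonnegative integer combination of the primes dividing $N$. The degree $L$ is one of these exponents.

Section II fixes notation and reviews earlier arguments. Section III gives the complete proof. Section IV examines the two additional statements that [1] makes when $N$ is a product of two primes.

## II. Related Work

Let $N\ge2$ and $\omega=e^{j2\pi/N}$. For $\mathcal M\subset\{0,\dots,N-1\}$, write
$$A(\mathcal M,N)=\big[\omega^{ml}\big]_{m\in\mathcal M,\ 0\le l<N}.$$
Put $\mathcal M_{K,n}=\{0,\dots,K\}\setminus\{n\}$. Let $\mathcal S_N$ be the set of nonnegative integer combinations of the prime factors of $N$. This set contains $0$, is closed under addition, and contains every positive integer that is not coprime with $N$. Finally,
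$$e_n(x_1,\dots,x_K)=\sum_{i_1<\dots<i_n}x_{i_1}\cdots x_{i_n}$$
is the $n$-th elementary symmetric polynomial, called the sum of $n$-products in [1].

For prime $N$, a theorem of Chebotarëv says that every square submatrix of the DFT matrix is nonsingular (see [4]). Alexeev, Cahill and Mixon [5] characterized the full spark row sets when $N$ is a prime power, and gave a necessary condition for general $N$. Their example $\mathcal M_{4,2}$ with $N=10$, which meets that condition but lacks full spark, motivated [1].

Lam and Leung [3] proved that the number of terms in a vanishing sum of $N$-th roots of unity lies in $\mathcal S_N$. Their proof has the following stages, with numbers referring to [3]:

1. a description of all integer relations among the roots in a group ring (Theorem 2.2);
2. a reduction to squarefree $N$ (Theorem 3.1);
3. a classification of vanishing sums when $N$ has at most two prime factors (Theorem 3.3);
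4. an inequality comparing two sums of equal value, by induction on the number of primes (Theorem 4.1);
5. a lower bound for minimal vanishing sums other than regular polygons, by a second such induction (Theorem 4.8);
6. the fact that, for distinct primes $p,q$, every integer at least $(p-1)(q-1)$ lies in $\mathcal S_{pq}$ (Lemma 5.1).

Coppersmith and Steinberger [6] extended the theorem to nonnegative integer cyclotomic arrays with arbitrary side lengths. The proof below uses none of the six stages and no arrays. It does not recover the structural results of [3] or the extension in [6], but the spark theorem needs neither.

Our ingredients are classical, and the link between power sums and additive semigroups has been used before. It appears in Kakeya's work on fundamental systems of symmetric functions [7]. The closest argument we know is that of Grinfeld [8]. He uses induction on Newton's identities to show that, for certain polynomials attached to a numerical semigroup, the power sums indexed by the gaps vanish. Our induction runs the other way, from power sums to coefficients. We know of no earlier derivation of the Lam–Leung theorem by this route.

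## III. The General Result

We first prove the theorem of Lam and Leung, which [1] quotes as its Lemma 3.2.

**Lemma 3.1:** *Suppose $s_1,\dots,s_L$ are $N$-th roots of unity, not necessarily distinct, with $s_1+\dots+s_L=0$. Then $L\in\mathcal S_N$.*

*Proof:* Put $P_k=\sum_i s_i^k$. Write $s_i=\omega^{a_i}$ with $a_i\ge0$, so that $P_k=f(\omega^k)$ for the integer polynomial $f(z)=\sum_i z^{a_i}$. If $k$ is coprime with $N$, then $\omega^k$ and $\omega$ have the same minimal polynomial over $\mathbb Q$. As $f(\omega)=0$,
$$P_k=0\quad\text{whenever }\gcd(k,N)=1.\tag{III.1}$$

Now let
$$Q(t)=\prod_{i=1}^L(1-s_it)=\sum_{m=0}^Lc_mt^m.$$
Logarithmic differentiation gives the power series identity $tQ'(t)=-Q(t)\sum_{k\ge1}P_kt^k$. Comparing coefficients gives Newton's identities
$$m\,c_m=-\sum_{k=1}^mP_k\,c_{m-k},\qquad1\le m\le L.\tag{III.2}$$

We show by induction on $m$ that $c_m\ne0$ implies $m\in\mathcal S_N$. This holds for $m=0$. If $m\ge1$ and $c_m\ne0$, then some term $P_kc_{m-k}$ in (III.2) is nonzero. By (III.1), $k$ is a multiple of a prime factor of $N$. By induction, $m-k\in\mathcal S_N$. Hence $m\in\mathcal S_N$.

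Since $c_L=(-1)^Ls_1\cdots s_L\ne0$, it follows that $L\in\mathcal S_N$. ■

The converse is immediate. For each prime $p$ dividing $N$, the $p$-th roots of unity form a vanishing sum with $p$ terms, and such sums can be added together.

We now prove the main result. Parts (a) and (b) are Theorems 3.2 and 3.3 of [1], with the same hypotheses. The idea of reading a null vector as a polynomial is taken from [1].

**Theorem 3.1:** *Let $1\le n<K<N$.*

*(a) $A(\mathcal M_{K,n},N)$ fails to have full spark iff $e_n(x_1,\dots,x_K)=0$ for some distinct $N$-th roots of unity $x_1,\dots,x_K$.*

*(b) If $\binom Kn\notin\mathcal S_N$, then $A(\mathcal M_{K,n},N)$ has full spark.*

*Proof:* Choosing $K$ distinct columns $l_1,\dots,l_K$ amounts to choosing $K$ distinct $N$-th roots of unity $x_i=\omega^{-l_i}$. The resulting square submatrix is singular iff it has a nonzero left null vector $(b_m)_{m\in\mathcal M_{K,n}}$. Such a vector is the same as a nonzero polynomial $\sum_m b_mt^m$, of degree at most $K$ and with no $t^n$ term, that vanishes at $1/x_1,\dots,1/x_K$.

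The polynomials of degree at most $K$ vanishing at these points are the scalar multiples of
$$\prod_{i=1}^K(1-x_it)=\sum_{m=0}^K(-1)^me_m(x_1,\dots,x_K)\,t^m.\tag{III.3}$$
So the submatrix is singular iff $e_n(x_1,\dots,x_K)=0$, which proves (a).

Since $e_n(x_1,\dots,x_K)$ is a sum of $\binom Kn$ $N$-th roots of unity, (b) follows from (a) and Lemma 3.1. ■

**Example 3.1:** Take $N=165=3\cdot5\cdot11$, and suppose seven $N$-th roots of unity sum to zero. Then $P_1=P_2=P_4=P_7=0$. By (III.2), $c_1=c_2=c_4=0$, and so
$$7c_7=-(P_3c_4+P_5c_2+P_6c_1)=0.$$
This is impossible, because $|c_7|=1$. Thus $A(\mathcal M_{7,1},165)$ has full spark.

**Remark 3.1:** The only number-theoretic input above is the irreducibility of the cyclotomic polynomial, used for (III.1). This textbook fact is also the starting point of [3]. For completeness, Landau's argument [9] gives (III.1) directly, as follows.

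The additive group of $R=\mathbb Z[\omega]$ is finitely generated and torsion-free, hence free. The sums $P_k$ take only finitely many values. So there is a bound $B$ such that no nonzero $P_k$ lies in $\ell R$ for any prime $\ell>B$. Since $P_{k\ell}\equiv P_k^{\ell}\pmod{\ell R}$, the equality $P_k=0$ implies $P_{k\ell}=0$ for these primes. Starting from $P_1=0$, we get $P_m=0$ whenever all prime factors of $m$ exceed $B$.

Given $k\ge1$ coprime with $N$, let $D$ be the product of the primes up to $B$ that do not divide $k$. Each prime up to $B$ divides exactly one of $k$ and $ND$, so it does not divide $k+ND$. Therefore $P_k=P_{k+ND}=0$.

**Remark 3.2:** For $x_1,\dots,x_K$ on the unit circle,
$$e_{K-n}(x_1,\dots,x_K)=x_1\cdots x_K\,\overline{e_n(x_1,\dots,x_K)}.\tag{III.4}$$
Thus if (III.3) has no $t^n$ term, it has no $t^{K-n}$ term either. Its coefficients then give a dependence among the rows $\{0,\dots,K\}\setminus\{n,K-n\}$ on the same $K$ columns. So this row set lacks full spark whenever $\mathcal M_{K,n}$ does. This is Theorem 3.4 of [1], by the argument indicated there.

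## IV. The Case of Two Distinct Primes

Let $N=pq$ with $p$ and $q$ distinct primes. Section IV of [1] makes two further statements in this setting, and neither is correct as printed. Theorem 3.1 does not depend on them.

The first, [1, Theorem 4.1], concerns $n\in\{1,K-1\}$. It says that full spark fails iff $K\notin\mathcal S_N$, although the surrounding text shows that $K\in\mathcal S_N$ was intended. Even the intended version overlooks the requirement that the roots be distinct. The correct criterion follows from Sivek's theorem [10] that $K$ distinct $N$-th roots of unity can sum to zero iff both $K$ and $N-K$ lie in $\mathcal S_N$. We include a direct proof for this case.

**Theorem 4.1:** *Let $N=pq$ with $p,q$ distinct primes, let $1<K<N$, and let $n\in\{1,K-1\}$. Then $A(\mathcal M_{K,n},N)$ has full spark iff $K$ and $N$ are coprime.*

*Proof:* By Theorem 3.1(a) and (III.4), full spark fails iff some $K$ distinct $N$-th roots of unity sum to zero. If $p$ divides $K$, a union of $K/p$ cosets of the group of $p$-th roots of unity has this property. The same construction works if $q$ divides $K$.

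Conversely, suppose $K$ distinct roots sum to zero. Then so do the remaining $N-K$. Lemma 3.1 gives $K=ap+bq$ and $N-K=cp+dq$ with nonnegative integers $a,b,c,d$. Hence
$$(a+c)p+(b+d)q=pq.$$
So $q$ divides $a+c$ and $p$ divides $b+d$. If both were positive, the left side would be at least $2pq$. Thus $a=0$ or $b=0$, and $K$ is not coprime with $N$. ■

For instance, $A(\mathcal M_{8,1},15)$ has full spark although $8=3+5\in\mathcal S_{15}$.

The second statement, [1, Theorem 4.2], is given there without proof. It asserts that, for $N=pq$, the condition $K\notin\mathcal S_N$ ensures full spark for every $1\le n<K$. The following example disproves it.

**Example 4.1:** Take $N=15$, $K=4$ and $n=2$, so that $K\notin\mathcal S_{15}$ and the rows are $\{0,1,3,4\}$. Each of the columns $0$, $5$ and $10$ has the form
$$[1,\ u,\ u^3,\ u^4]^\top=[1,\ u,\ 1,\ u]^\top,\qquad u^3=1.$$
These three columns lie in a two-dimensional space, so the spark is at most $3$, whereas full spark would be $5$. Hence $\binom Kn$ cannot be replaced by $K$ in Theorem 3.1(b), even for $N=pq$.

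## V. Conclusion

For all $1\le n<K<N$, we have given a short proof that the DFT rows $\{0,\dots,K\}\setminus\{n\}$ have full spark whenever $\binom Kn$ is not a nonnegative integer combination of the prime factors of $N$. The proof includes the Lam–Leung theorem on which the original argument relied, and needs only conjugation of roots of unity and Newton's identities. For $N$ a product of two distinct primes and $n\in\{1,K-1\}$, full spark is equivalent to $\gcd(K,N)=1$. For general $n$, the two-prime strengthening announced in [1] is false.
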